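# Sharp Gain Limits for Pre-Planned Topology Switching in Long Platoons with Small Position Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

Nikoutadbir, Torabi and Bolouki proposed to counter an attack on a platoon's velocity gain $k_v$ by changing the communication topology. This paper determines how far that defence extends to long platoons. Links are undirected and unweighted, carry exact states, and span at most $r$ positions. They may change at every sample according to any state-independent schedule. A defence is called scalable if, for all sufficiently small position gains, it maintains consensus with a velocity error energy polynomial in the number of vehicles.

For attacks that vary arbitrarily in time and are common to all vehicles up to a small fixed tolerance, we find the exact limit on $\hat Tk_v$, where $\hat T$ is the sampling time. The limit is $1/2$ for fixed topologies of any bounded range and for deterministic schedules with $r=1$. It is $1$ for deterministic schedules of every range $r\ge2$. For attacks that also vary arbitrarily between vehicles, random schedules of bounded range have the same limit $1$, provided the attacker does not observe the random choices or their effects.

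## 1 Introduction

A platoon keeps its formation by feeding back relative positions and velocities. An adversary who modifies the feedback gains can destabilize it [2], and a modification that preserves stability can still cause large transients [3]. Nikoutadbir, Torabi and Bolouki [1] consider a defender who cannot restore the gains but can choose the links. Their stability bound on $k_v$ improves as the largest eigenvalue of the grounded Laplacian decreases, so they switch once to a topology with a smaller largest eigenvalue. Their Remark 5 leaves open the choice of topology under communication constraints.

The scaling limitations of [4]–[6] concern time-invariant controllers, so they do not restrict a defender who keeps switching. Persistent switching might achieve much more. Periodic control can enlarge gain margins [7], and on–off links can synchronize networks whose coupling is too strong [8]. Switching has also been used to expose stealthy attacks [9]. Particular graph sequences are known to make consensus exponentially slow [10], but a limit on the defender requires a bound for *every* sequence. We know of no earlier bound of this kind for gain attacks.

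This paper makes two contributions. Firstly, it proves lower bounds for all pre-planned schedules in the limit of small position gain. Secondly, it constructs schedules that match these bounds. With undirected links and scalability as in Definition 1, the results are as follows.

**Table 1.** Supremum of the attacked gain $\hat Tk_v$ that admits a scalable defence.

| Defence | Attack | Limit |
|---|---|---|
| Fixed topology, any bounded range | common or vehicle-wise | $1/2$ |
| Deterministic schedule, range $1$ | common or vehicle-wise | $1/2$ |
| Deterministic schedule, any range $r\ge2$ | common, with small tolerance | $1$ |
| Random schedule, sufficiently large bounded range | vehicle-wise, independent of the schedule's draws | $1$ |

Thus, for a deterministic defender facing common attacks, neither longer links nor persistent switching helps alone. Together they gain a factor of exactly two.

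Three standard ideas are used: orthogonal expansion in multiplicative noise [11], aggregation of clusters by time-scale separation [12], and pairwise gossip [13].

Section 2 gives the model, Section 3 the lower bounds, and Section 4 the constructions. Section 5 contains examples, and Section 6 concludes.

*Notation:* $\|\cdot\|$ is the Euclidean norm or its induced norm, $\mathbf e_i$ is a coordinate vector, and $\mathbb E$ denotes expectation. Symmetric matrices are ordered as quadratic forms.

## 2 Problem formulation and preliminaries

### 2.1 Graph Theory

The leader is vehicle $0$, and the followers are $1,\dots,N$. A *topology* is an undirected, unweighted graph on these vehicles. It has *range* $r$ if every link $\{i,j\}$ satisfies $|i-j|\le r$. Its grounded Laplacian $H$ is the Laplacian with the leader's row and column deleted, so $\|H\|\le4r$. For the chain $0,1,\dots,n$, the eigenvalues of $H$ are

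$$4\sin^2\frac{(2j-1)\pi}{4n+2}\in\Big[\frac4{(2n+1)^2},\,4\Big),\qquad j=1,\dots,n. \tag{1}$$

A *schedule* is a deterministic or random sequence of topologies, chosen independently of the state and the attack. Individual topologies may be disconnected. A schedule is *$B$-connected* if the union of any $B$ consecutive topologies is connected.

### 2.2 Problem Formulation

We use the sampled double integrators of [1], with exact state exchange as in its Lemma 1. Let $p_i$ be the position error of follower $i$, and let $w_i$ be $\hat T$ times its velocity error. Put $h=\hat T^2k_p$ and $g_i(t)=\hat Tk_{v,i}(t)$. With $G(t)=\operatorname{diag}(g_i(t))$, the closed loop is

$$\begin{aligned}p(t+1)&=p(t)+w(t),\\ w(t+1)&=w(t)-hH(t)p(t)-G(t)H(t)w(t).\end{aligned}\tag{2}$$

Consensus means that $(p,w)\to0$ from every initial state. For a fixed connected topology and a constant common gain $g$, consensus holds if and only if [1, Lemma 1]

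$$0<h<g<\frac2{\lambda_{\max}(H)}+\frac h2. \tag{3}$$

**Lemma 1.** The minimum of $\lambda_{\max}(H)$ over connected topologies of range $r$ is $4\cos^2\frac{\pi}{2\lceil N/r\rceil+1}$.

*Proof:* See Appendix A.

The best bound available from (3) therefore tends to $1/2+h/2$ as $N\to\infty$ with $r$ fixed.

### 2.3 Attack Model

Fix $0<g_0<1/2$ and $\bar g\ge g_0$. An attack is a sequence $(g_i(t))$, with no restriction on duration or frequency. We consider two classes.

- *Vehicle-wise attacks* $\mathcal V$: all sequences with $g_i(t)\in[g_0,\bar g]$.
- *Common attacks* $\mathcal C_\varepsilon$, with tolerance $0<\varepsilon\le1/2$: all sequences with $|g_i(t)-g(t)|\le\varepsilon$ for some $g(t)\in[g_0,\bar g]$.

The second class models the attack on all vehicles in [1, Section 4], allowing a small mismatch between them.

For a schedule and an attack class, define the error energy

$$J(h)=\sup\ \mathbb E\sum_{t\ge t_0}\|w(t)\|^2 .$$

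The supremum is over attacks in the class, times $t_0\ge0$, and initial states with $p(t_0)=0$ and $\|w(t_0)\|\le1$. The expectation is over the schedule, so the attacker does not see its random draws. A deterministic schedule is fully known to the attacker.

**Definition 1.** A family of schedules, one for each $N$, is *scalable* against a class if there are $C$ and $h_N>0$ with the following property. For all $N$ and all $0<h\le h_N$, consensus holds almost surely under every attack in the class, and $J(h)\le CN^C$. Against common attacks, we require this for some $\varepsilon>0$ independent of $N$.

The function $J$ is a supremum of partial sums that are polynomials in $h$. Hence

$$J(0)\le\liminf_{h\downarrow0}J(h), \tag{4}$$

and a superpolynomial lower bound on $J(0)$ excludes scalability.

*Remark 1:* Small $h$ is the regime of the design in [1]. That design takes $(h,g)$ proportional to $(b,1+b)$, where $\begin{bmatrix}a&b\\b&1\end{bmatrix}$ solves a Riccati inequality in the present coordinates. For $b>0$, its conditions reduce to

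$$a>b^2,\qquad a\chi(b^2+2b)>a^2+2\chi b^3,$$

where $\chi$ is the design parameter $1-\xi^2$ of [1]. On the chain, $\chi=O(N^{-2})$. The conditions force $b<2\chi/(1-\chi)$, and they hold with $a=\chi b$ for all small $b$. Thus the design gives $h=O(N^{-2})$ and permits arbitrarily small $h$.

## 3 Limits of topology switching

Say that a class *surrounds $g$ with margin $\varepsilon\in(0,1/2]$* if it contains every sequence with $|g_i(t)-g|\le\varepsilon$. The class $\mathcal C_\varepsilon$ surrounds every $g\in[g_0,\bar g]$. The class $\mathcal V$ surrounds every $g\in(g_0,\bar g)$ with some margin.

### 3.1 Schedules of any bounded range

At $g=1$ and $h=0$, the velocity dynamics preserve integer vectors. A unit error therefore cannot be spread thinly on its way to the leader. Each stage of its journey lets the attacker create another error of fixed size.

**Theorem 1.** Suppose the attack class surrounds $1$ with margin $\varepsilon$.

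(a) Every deterministic or random schedule of range $r$ satisfies

$$J(0)\ge(1+\varepsilon^2)^{\lceil N/r\rceil-1}.$$

(b) There are $h_0,c>0$, depending only on $r,B,\varepsilon$, such that the following holds for all $N$ and $0\le h\le h_0$. For every deterministic $B$-connected schedule of range $r$, some attack makes the solution from $(p,w)=(0,\mathbf e_N)$ satisfy

$$\sum_{t=0}^N\|w(t)\|^2\ge\tfrac12e^{cN}.$$

*Proof:* Fix a deterministic schedule. Take $g_i(t)=1+\varepsilon\sigma_i(t)$, where the $\sigma_i(t)$ are independent uniform signs. Let $w^{i,t_0}$ be the velocity of the solution started from $(0,\mathbf e_i)$ at time $t_0$. For a horizon $T\le\infty$ and $t_0\le T$, put

$$F(i,t_0)=\sum_{t=t_0}^T\mathbb E\|w^{i,t_0}(t)\|^2\ge1 .$$

Let $\bar w$ be the corresponding velocity when all gains equal $1$, and put $\bar q(t)=H(t)\bar w(t)$. Variation of constants gives

$$w^{i,t_0}(t)=\bar w(t)-\varepsilon\sum_{t_0\le\tau<t}\sum_j\sigma_j(\tau)\,\bar q_j(\tau)\,w^{j,\tau+1}(t).$$

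The solution $w^{j,\tau+1}$ depends only on signs after time $\tau$. Distinct terms on the right are therefore orthogonal in mean square, and

$$F(i,t_0)=\sum_{t=t_0}^T\|\bar w(t)\|^2+\varepsilon^2\sum_{t_0\le\tau<T}\sum_j\bar q_j(\tau)^2F(j,\tau+1). \tag{5}$$

For $h=0$ we have $\bar w(t+1)=\bar w(t)-\bar q(t)$, so both vectors have integer entries. The entries of $\bar w$ also sum to $1$ as long as its support avoids $\{1,\dots,r\}$, because only links to the leader can change that sum.

(a) Take $h=0$ and $T=\infty$. Let block $k$ consist of the followers with $\lceil i/r\rceil=k$. Let $F_k$ be the infimum of $F(i,t_0)$ over this block and all $t_0$.

Start in block $k\ge2$. If the support of $\bar w$ never meets block $1$, the first sum in (5) is infinite. Otherwise the support meets every block $l<k$, since no link skips a block. Each such block then contains a vehicle $j$ with $|\bar q_j(\tau)|\ge1$ at some time $\tau$. Consequently,

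$$F_k\ge1+\varepsilon^2\sum_{l<k}F_l .$$

Induction gives $F_k\ge(1+\varepsilon^2)^{k-1}$, and $J(0)\ge F(N,0)$ proves the claim. For a random schedule, apply the bound on $F(N,0)$ to each realization and interchange the two expectations.

(b) Take $T=N$, $K=\lceil8/\varepsilon^2\rceil$ and $\ell=KB$. Suppose $i>r\ell$.

For $h=0$, the vector $\bar w$ stays nonzero during the first $\ell$ steps. If $\bar q$ vanished at $B$ consecutive steps among these, then $\bar w$ would be constant there and lie in the kernel of $\sum_tH(t)$. This is impossible because that sum is positive definite. Hence

$$\sum_{\tau=t_0}^{t_0+\ell-1}\|\bar q(\tau)\|^2\ge K .$$

Since $\|H(t)\|\le4r$, passing to $h\in[0,1]$ changes these $\ell$ vectors by at most $C(r,\ell)h$ in norm. For a suitable $h_0$, the sum thus remains at least $K/4\ge2/\varepsilon^2$ whenever $h\le h_0$.

These vectors are supported on $j\ge i-r\ell$. Induction in (5) now gives $F(i,t_0)\ge2^k$ whenever $i>kr\ell$ and $t_0+k\ell\le N$. Take $i=N$, $t_0=0$ and $k=\lceil N/(r\ell)\rceil-1$. Some choice of signs attains at least the mean. ∎

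*Remark 2:* The random attack in this proof uses no knowledge of the schedule or the state. Keeping the schedule secret does not prevent it.

### 3.2 Nearest-neighbour schedules

Above gain $1/2$, a long connected stretch amplifies alternating errors. Cutting the stretch often instead lets the attacker replace the momentum that the leader removes.

**Theorem 2.** Suppose the attack class surrounds $1/2$ with margin $\varepsilon$. For $N\ge N_0(\varepsilon)$, every deterministic schedule of range $1$ satisfies

$$J(0)\ge\exp(\varepsilon N^{1/3}/4).$$

*Proof:* Set $h=0$, assume $J=J(0)<\infty$, and put $R=\lceil N^{1/3}\rceil$. Link $k$ joins vehicles $k-1$ and $k$. For $R+2\le k\le N-R$, the *window* at $k$ consists of links $k-R,\dots,k+R$. Call a step *full*, *empty* or *mixed* according as all, none or only some of these links are on.

*Case 1: for some window, a time interval contains $R$ full steps and no mixed step.*

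Start that interval with $w=\mathbf e_k$ and use the constant gain $\gamma=1/2+\varepsilon$. Up to the $R$th full step, empty steps do nothing and full steps convolve $w$ with $(\gamma,1-2\gamma,\gamma)$. Each convolution multiplies $\sum_i(-1)^iw_i$ by $1-4\gamma$. The resulting vector has at most $2R+1$ nonzero entries, so

$$J\ge\frac{(1+4\varepsilon)^{2R}}{2R+1}. \tag{6}$$

*Case 2: there is no such interval.*

Every link is on infinitely often, since otherwise a constant error behind it would persist and $J$ would be infinite. Hence every window has infinitely many mixed steps.

Let $f_k=w_k-w_{k-1}$ when link $k$ is on, and $f_k=0$ otherwise. Here $w_0=f_{N+1}=0$. Then $q=Hw$ has entries $q_i=f_i-f_{i+1}$. Start from $w(0)=\mathbf e_N$ and choose

$$g_i(t)=\tfrac12-\varepsilon\operatorname{sgn}q_i(t).$$

This defines an admissible sequence, because the schedule is fixed.

The tail energy $Z(t)=\sum_{\tau\ge t}\|w(\tau)\|^2$ satisfies $Z(t)\le J\|w(t)\|^2$. Thus $Z(t+1)\le(1-1/J)Z(t)$, which gives $\sum_t\|w(t)\|\le2J^{3/2}$. Define

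$$Q_k=\sum_{t\ge0}\sum_{i\ge k}|q_i(t)|,\qquad\text{so that}\qquad Q_1\le8\sqrt N\,J^{3/2}.$$

Summing $w_i(t+1)-w_i(t)=-\frac12q_i(t)+\varepsilon|q_i(t)|$ over $i\ge k$ and all $t$ yields

$$1+\varepsilon Q_k=\tfrac12\sum_tf_k(t). \tag{7}$$

Fix a window and put $A(t)=\sum_{i=k-R-1}^{k+R}|q_i(t)|$. Any two values $f_j(t)$ in the window differ by at most $A(t)$. At a mixed step one of them is zero, so all have magnitude at most $A(t)$.

For a full step $t$, let $t'$ be the next mixed step, and let $l$ be a link of the window that is on at $t'$. The difference $w_l-w_{l-1}$ changes by at most $A(\tau)$ at step $\tau$. Therefore

$$|f_k(t)|\le A(t)+|w_l(t)-w_{l-1}(t)|\le2\sum_{\tau=t}^{t'}A(\tau).$$

The final bound also holds at a mixed step, with $t'=t$. At an empty step, $f_k=0$. Each $\tau$ lies in at most $R$ of the intervals $[t,t']$. Thus (7) gives

$$1+\varepsilon Q_{k+R+1}\le R\,(Q_{k-R-1}-Q_{k+R+1}).$$

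Equivalently, $1+\varepsilon Q_j$ grows by a factor of at least $1+\varepsilon/R$ when $j$ decreases by $2R+2$. Starting from $Q_{N+1}=0$, we obtain

$$1+8\sqrt N\,J^{3/2}\ge(1+\varepsilon/R)^{\lfloor N/(2R+2)\rfloor}. \tag{8}$$

Both (6) and (8) imply $\log J\ge(\varepsilon/3-o(1))N^{1/3}$. ∎

## 4 Attack mitigation

The constructions connect one vehicle from each cluster into a chain for a single step. Each cluster then shares the resulting velocity change among its members, which reduces the effective gain.

### 4.1 A Lyapunov estimate

**Lemma 2.** Fix $m\ge1$, $0<\gamma_0\le\gamma_1$ and $\Lambda>0$ with $\Lambda\gamma_1<2$. Let $\lambda I\le\bar H\le4I$ with $\lambda>0$. Given vectors $W,z$, put $q=\bar HW$ and $u=\Gamma q+z$, where $\Gamma$ and $\Omega$ are random diagonal matrices satisfying

$$\begin{gathered}\gamma_0I\le\Gamma\le\gamma_1I,\qquad0\le\Omega\le I,\qquad\mathbb E\Omega=I/m,\\ \mathbb E[(\Omega u)^T\bar H\,\Omega u]\le\Lambda\,\mathbb E[u^T\Omega u].\end{gathered}\tag{9}$$

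For arbitrary random vectors $\psi,\phi$, consider

$$W'=W-\Omega u+\psi,\qquad z'=z+\eta(q+\phi). \tag{10}$$

There are $c,\mu,C>0$, depending only on $m,\gamma_0,\gamma_1,\Lambda$, such that for $0<\eta\le c\lambda$ the form

$$V=W^T\bar HW+2\Lambda z^TW+\frac{\|z\|^2}{m\eta}$$

is positive definite, is at most $2(\|q\|^2+\|z\|^2)/\eta$, and satisfies

$$\mathbb EV'-V\le-\mu(\|q\|^2+\|z\|^2)+C\,\mathbb E(\|\psi\|^2+\|\phi\|^2).$$

*Proof:* See Appendix B.

*Remark 3:* For the fixed chain, take $W=w$, $z=hHp$, $\eta=h$, $\Omega=I$, $m=1$ and $\Lambda=4$. Then $V$ decays geometrically and $J\le4/(\mu\lambda^2)=O(N^4)$. So the chain is scalable against both classes when $\bar g<1/2$. With $\bar H=\Lambda=1$, the same argument covers a single follower linked only to the leader, whenever $\gamma_1<2$.

### 4.2 Cluster schedules

Fix a cluster size $m\ge2$. Link each of the first $N\bmod m$ followers permanently and only to the leader. Divide the others into $n$ clusters of $m$ consecutive vehicles.

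A round consists of steps $0,1,\dots,L$. At step $0$, the leader and one *head* from each cluster form a chain, with grounded Laplacian $\bar H$. At the other steps, clusters use internal links only. Let $s$ be a large integer.

**Pair schedule.** Take $m=2$ and $L=s$. The heads are the even-numbered vehicles. The link inside each pair is on at steps $1,\dots,s$. This schedule is periodic and has range $2$.

**Random schedule.** Take $L=s^3$ and choose each head uniformly in its cluster. Number the members of each cluster $1,\dots,m$. After step $0$, proceed as follows.

1. For $s$ steps, cycle through the links $\{1,2\},\{2,3\},\dots,\{m-1,m\}$, one per step.
2. Draw $\tau$ uniformly from $\{1,\dots,s\}$. For $\tau$ steps, use one uniformly random link in each cluster.
3. Use no cluster links for the rest of the round.

All draws are independent, within and between rounds. The range is $2m-1$.

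**Theorem 3.** Let $\bar g<1$. There are $s$, $\varepsilon>0$ and $c,C>0$, depending only on $g_0,\bar g$, such that for all $N$ and $0<h\le c/N^2$, the pair schedule achieves consensus under every attack in $\mathcal C_\varepsilon$. The exponential decay rate is at least $ch$, and $J(h)\le CN^4$.

**Theorem 4.** Let $\bar g<m/(m+1)$. There are $s$ and $c,C>0$, depending only on $g_0,\bar g,m$, such that for all $N$ and $0<h\le c/N^2$, the random schedule achieves consensus almost surely under every attack in $\mathcal V$ chosen independently of its draws. The mean-square decay rate is at least $ch$, and $J(h)\le CN^4$.

*Proof of Theorems 3 and 4:* The unclustered followers are covered by Remark 3, so we omit them.

All gains lie in an interval $[\gamma_0,\gamma_1]\subset(0,1)$. For Theorem 4, take $[g_0,\bar g]$ and read $\varepsilon=0$ below. For Theorem 3, take $[g_0/2,(1+\bar g)/2]$, which is valid for small $\varepsilon$.

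Constants in $O(\cdot)$ depend only on $m,\gamma_0,\gamma_1$, while those in $O_s(\cdot)$ may also depend on $s$. We choose $s$ first, and then $\varepsilon$ and $c$. Expectations are conditional on the state at the start of a round, and primes denote values at the start of the next round.

*Step 1: coordinates.* Let $P,W\in\mathbb R^n$ be the cluster means of $p,w$. Let $\Pi$ be the orthogonal projection that subtracts cluster means. Put $\kappa=1$ for the pair schedule and $\kappa=s$ for the random schedule. Define

$$q=\bar HW,\qquad z=h\bar H(P-LW),\qquad d=\Pi w,\qquad y=\kappa h\Pi p,$$

and set $\eta=(L+1)h$. The quantity

$$\rho=(\|q\|^2+\|z\|^2+\|d\|^2+\|y\|^2)^{1/2}$$

is a norm on the state.

*Step 2: one round.* Let $\Gamma$ contain the gains of the heads at step $0$, and put $u=\Gamma q+z$. Step $0$ subtracts from $w$ a vector $\hat u$ supported on the heads. By (2), its values there are

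$$u+O(\|d\|+\|y\|)+O_s(h\rho).$$

At steps $1\le t\le L$, write $S_t=I-G_tH_t$. Internal links annihilate vectors that are constant on clusters, and $\Pi p$ changes by $O_s(\rho)$ during the round. Thus

$$w_{t+1}=S_tw_t-H_ty/\kappa+O_s(h\rho).$$

With $\Phi_t=S_{t-1}\cdots S_1$, it follows for $1\le t\le L+1$ that

$$w_t=(w-d)+\Phi_t(d-\hat u)+b_t+O_s(h\rho), \tag{11}$$

where $b_1=0$ and $b_{t+1}=S_tb_t-H_ty/\kappa$.

Each $S_t$ is block diagonal and row-stochastic. Products of these matrices have norm at most $\sqrt m$ and never increase the spread of values within a cluster. Over one complete cycle of internal links, every entry in the first column of each block is at least $\min(\gamma_0,1-\gamma_1)^{m-1}$. Each cycle therefore contracts the spread by a fixed factor. For some $\alpha<1$,

$$\|\Pi\Phi_t\|=O(\alpha^{\min(t,s)}),\qquad\text{and}\qquad\|\Pi b_t\|=O(\|y\|/\kappa)\ \text{ for }t\le s+1. \tag{12}$$

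*Step 3: internal position feedback.* We claim that

$$\max_t\|b_t\|=O(\|y\|),\qquad\mathbb E\sum_{t=1}^Ly^Tb_t\le-M\|y\|^2, \tag{13}$$

where $M\to\infty$ as $s\to\infty$.

Suppose that $\beta_{k+1}=D_k\beta_k-ay$, with $\|D_k\|\le1$ and $a>0$. Summing the inequalities $\|\beta_{k+1}+ay\|^2\le\|\beta_k\|^2$ gives

$$\sum_{k=1}^ly^T\beta_k\le\frac{\|\beta_0\|^2}{2a}-\frac{la}2\|y\|^2. \tag{14}$$

For the pair schedule, equal gains would give $b_t$ zero mean on every pair. Hence $b_t=\Pi b_t+O_s(\varepsilon\|y\|)$, and (12) gives the first claim for small $\varepsilon$. On the pair $\{i,j\}$,

$$\Pi b_{t+1}=(1-g_i-g_j)\Pi b_t-2y.$$

Thus (14) gives the second claim with $M=s-1$.

For the random schedule, at most $2s$ steps contribute to $b_t$, each by $O(\|y\|/s)$. This proves the first claim. A uniformly random internal link has $\mathbb EH_t=\nu\Pi$, where $\nu=2/(m-1)$. Let $\beta_k$ be the expectation of $\Pi b$ after $k$ random links. Since the attack is independent of the draws,

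$$\beta_{k+1}=(I-\nu\Pi G_{s+k+1}\Pi)\beta_k-\frac\nu s\,y,\qquad\|\beta_0\|=O(\|y\|/s).$$

The matrix in parentheses is symmetric with spectrum in $[-1,1]$. Apply (14) with $l=s$ and average over $\tau$. For large $s$, this gives

$$\mathbb E\,y^Tb_{s+\tau+1}\le-\frac\nu{4s}\|y\|^2.$$

This value of $b$ is held at all steps $t>2s$, and the earlier steps contribute $O(s\|y\|^2)$. Since $L=s^3$, (13) holds with $M=\nu s^2/4-O(s)$.

*Step 4: effective gain.* Let $\Omega_t$ be diagonal, with $j$th entry equal to the mean over cluster $j$ of its head's column in $\Phi_t$. Later stochastic matrices keep that column's entries within their current range. Hence (12) gives

$$\Omega_t-\Omega_{L+1}=O(\alpha^{\min(t,s)}). \tag{15}$$

For the pair schedule, equal gains make $S_t$ doubly stochastic, so $\Omega_{L+1}=I/2+O_s(\varepsilon)$. Take $\Omega=I/2$. Then (9) holds with $\Lambda=2$, and $\Lambda\gamma_1<2$.

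For the random schedule, take $\Omega=\Omega_{L+1}$ and condition on $\tau$ and the internal links. The column means of a row-stochastic block are nonnegative and sum to $1$. Uniform choice of the head therefore gives $\mathbb E\Omega=I/m$.

Under this conditioning, the entries of $X=\Omega u$ are independent, because each depends on one head only. The diagonal entries of $\bar H$ are at most $2$, so

$$\mathbb EX^T\bar HX\le4\|\mathbb EX\|^2+2\sum_j\operatorname{Var}X_j=2\|\mathbb EX\|^2+2\,\mathbb E\|X\|^2.$$

Cauchy–Schwarz gives $\|\mathbb EX\|^2\le\frac1m\mathbb E[u^T\Omega u]$. Also $\Omega^2\le\Omega$ gives $\mathbb E\|X\|^2\le\mathbb E[u^T\Omega u]$. Thus (9) holds with $\Lambda=2+2/m$. The condition $\Lambda\gamma_1<2$ is exactly $\bar g<m/(m+1)$.

*Step 5: decrease over a round.* Let $W_t$ be the cluster means at step $t$. Since $P'=P+W+\sum_{t=1}^LW_t$, the round has the form (10), with

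$$\psi=W'-W+\Omega u,\qquad\phi=\frac1{L+1}\bar H\sum_{t=1}^L(W_t-W').$$

By (11) and (13),

$$W_t=W-\Omega_tu+O(\|d\|+\|y\|)+O_s(h\rho).$$

Together with (11)–(13) and (15), this gives

$$\|\psi\|+\|\phi\|\le C_0(\|d\|+\|y\|)+\delta\rho,\qquad\|d'\|\le C_0\|y\|+\delta\rho, \tag{16}$$

where $C_0=O(1)$ and $\delta=O(1/s)+O_s(h+\varepsilon)$.

Next, $L\alpha^s=O(1)$, so (11) and (12) imply

$$y'=y+\kappa h\sum_{t=0}^L\Pi w_t=y+\kappa h\Big(\sum_{t=1}^L\Pi b_t+O(\rho)+O_s(h\rho)\Big).$$

For small $h$, after enlarging $C_0$ independently of $s$, (13) yields

$$\mathbb E\|y'\|^2-\|y\|^2\le\kappa h\,(C_0\rho^2-2M\|y\|^2). \tag{17}$$

By (1), Lemma 2 applies when $h\le c/N^2$ and $c$ is small. With (16), it gives

$$\mathbb EV'-V\le-\mu\rho^2+C_1(\|d\|^2+\|y\|^2+\delta^2\rho^2),$$

where $\mu$ and $C_1$ do not depend on $s$. Put $\theta=\mu/(4C_0)$ and

$$U=V+C_1\|d\|^2+\frac\theta{\kappa h}\|y\|^2 .$$

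Adding the estimates gives

$$\mathbb EU'-U\le-\Big(\frac{3\mu}4-3C_1\delta^2\Big)\rho^2+(C_1+2C_1C_0^2-2\theta M)\|y\|^2.$$

Choose $s$ large, and then $\varepsilon$ and $c$ small. The right side is then at most $-\mu\rho^2/2$.

The form $U$ is positive definite and is $O_s(\rho^2/h)$, which gives the stated decay rate. Summing over rounds gives $\mathbb E\sum\rho^2\le2U/\mu$, so convergence is also almost sure.

Finally, suppose $p(t_0)=0$ and $\|w(t_0)\|\le1$. Up to the start of the next round, $\|p\|+\|w\|=O_s(1)$. At that time $\|z\|+\|y\|=O_s(h)$, so $U=O_s(1)$. Within each later round, (1) and (2) give $\|w\|+h\|p\|=O_s(N^2\rho)$. Therefore $J(h)=O_s(N^4)$. ∎

**Corollary 1.** Under Definition 1, the suprema of $\bar g$ admitting a scalable defence are those in Table 1. For common attacks they are not attained.

*Proof:* Remark 3 gives scalability below $1/2$ in the first two rows. The converse follows from Lemma 1 and (3) in the first row, and from Theorem 2 and (4) in the second. Theorem 3, and Theorem 4 with $m$ large, give scalability below $1$ in the last two rows. Theorem 1(a) and (4) give their converses. The class $\mathcal C_\varepsilon$ surrounds $\bar g$ itself, which excludes the endpoints. ∎

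## 5 Examples

*Example 1:* In [1], $\hat T=0.2$, $h\approx0.005$, and the attack raises $k_v$ to $3.25$, so $g=0.65$. Condition (3) requires $\lambda_{\max}<3.09$. The range-3 topology used there for six followers has $\lambda_{\max}\approx2.618$, which is optimal by Lemma 1. With seven followers the optimum is about $3.247$, so no fixed topology of range $3$ works.

With a sufficiently small position gain, the pair schedule withstands this attack for every $N$, using range $2$. Since $0.65<2/3$, the random schedule with $m=2$ and range $3$ also withstands vehicle-wise attacks of this size that are independent of its draws.

*Example 2:* Let each vehicle's gain be $1/2$ or $3/2$, chosen by independent coin flips at every sample. At $h=0$, a follower linked only to the leader halves the magnitude of its velocity error at every step. Nevertheless, the proof of Theorem 1 shows that every schedule of range $r$ has expected error energy at least $(5/4)^{\lceil N/r\rceil-1}$ after a unit error in the last vehicle.

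## 6 Conclusion

For long platoons with undirected links of bounded range and small position gain, pre-planned switching raises the scalable limit from $k_v=1/(2\hat T)$ to $k_v=1/\hat T$, and no further. Against common attacks, a periodic schedule of range $2$ approaches this limit, and range $2$ is necessary for a deterministic defender. Random schedules approach it against vehicle-wise attacks that are independent of their draws.

For deterministic schedules with $r\ge2$ against vehicle-wise attacks, we have shown only that the limit lies in $[1/2,1]$. The lower bounds cover schedules tuned to one positive position gain only under the assumptions of Theorem 1(b). State-dependent switching, directed links and event-triggering errors are not treated.

## Appendix

### A. Proof of Lemma 1

Put $n=\lceil N/r\rceil$. A shortest path from the leader to vehicle $N$ has at least $n$ links. Keep its first $n$ links and delete all others. Deleting a link subtracts a positive semidefinite matrix from $H$, so (1) gives $\lambda_{\max}(H)\ge4\cos^2\frac\pi{2n+1}$.

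Conversely, link each follower $i$ to $\max(i-r,0)$. This gives chains that meet only at the leader, the longest having $n$ followers. Equality follows from (1). ∎

### B. Proof of Lemma 2

The cross term in $V$ has magnitude at most $\Lambda\sqrt{m\eta/\lambda}$ times the sum of the other two terms. Also $W^T\bar HW\le\|q\|^2/\lambda$. These facts give the first two assertions for small $c$.

Suppose first that $\psi=\phi=0$. By (9),

$$\mathbb EV'-V\le\mathbb E\big[-2q^T\Omega u+\Lambda u^T\Omega u-2\Lambda z^T\Omega u+2q^T\Omega z\big]+2\Lambda\eta\,\mathbb E[q^TW']+\frac\eta m\|q\|^2.$$

Substituting $u=\Gamma q+z$ turns the first bracket into

$$-q^T\Omega\Gamma(2I-\Lambda\Gamma)q-\Lambda z^T\Omega z.$$

Its expectation is at most

$$-\frac1m\big[\gamma_0(2-\Lambda\gamma_1)\|q\|^2+\Lambda\|z\|^2\big].$$

Since $\|W'\|\le\|q\|/\lambda+\|u\|$, the remaining terms are $O(\eta/\lambda)(\|q\|^2+\|z\|^2)$. They are absorbed for small $c$.

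For general $\psi,\phi$, let $W_0',z_0'$ be the unperturbed updates. The perturbations add to $V'$ the quantity

$$2\psi^T\bar HW_0'+\psi^T\bar H\psi+2\Lambda\big(\psi^Tz_0'+\eta\phi^TW_0'+\eta\phi^T\psi\big)+\frac{2\phi^Tz_0'+\eta\|\phi\|^2}m.$$

Each of $\bar HW_0'$, $z_0'$ and $\eta W_0'$ has norm $O(\|q\|+\|z\|)$. Young's inequality completes the proof. ∎
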